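# The Knowledge Gradient Attains the Optimal Rate in Probability for Smooth Gaussian Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The knowledge gradient (KG) is a standard policy for optimizing an expensive function from noisy evaluations. It places each query as if that query were the last. On continuous domains KG is known to be consistent, and its rate of convergence was left as an open question. We determine this rate, in probability and up to constants, for Gaussian priors with $C^{2,\alpha}$ paths and a nondegenerate maximum. It is the best rate that any policy can achieve, even one that knows the budget and plans all of its queries ahead. In every dimension, the simple regret after $n$ queries has exact order $n^{-(1-1/\nu)}$ for Matérn priors with $\nu>2$, and $n^{-1}(\log n/\log\log n)^2$ for the squared exponential prior. The exception is a maximizer at a vertex of the domain, where the regret is eventually zero. Consequently, KG is polynomially faster than every policy with $\tilde O(\sqrt n)$ cumulative regret and, for Matérn priors with an interior maximizer, than every nonadaptive design.

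**Key words:** Bayesian optimization, knowledge gradient, stepwise uncertainty reduction, simple regret

## 1. Introduction

Bayesian optimization is widely used to tune learning systems, simulators, and physical experiments. In these applications each evaluation is costly and noisy, and the experimenter is judged by the quality of one final recommendation.

In the standard model, an unknown function $f$ on $[0,1]^d$ has a Gaussian prior. A *policy* observes $f$ with noise at $n$ adaptively chosen points and recommends a point $\hat x_n$. Its *simple regret* is $r_n=\max f-f(\hat x_n)$. Optimal planning is intractable, so one often looks a single step ahead and maximizes the expected increase in the maximum of the posterior mean. This is the *knowledge gradient* (KG) policy (Gupta and Miescke 1996, Frazier et al. 2009, Scott et al. 2011).

Quantitative results for KG concern finitely many alternatives (Ryzhov 2016, Wang and Powell 2018, Li and Gao 2022). On continuous domains, Bect et al. (2019) proved consistency for KG and other stepwise uncertainty reduction strategies. They pointed out that space-filling designs are consistent too, and they left open the rates that would justify the sequential strategies.

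A second body of work studies confidence bounds and expected improvement through cumulative regret (Srinivas et al. 2010, Scarlett 2018, Iwazaki 2025, Wang et al. 2025). Its best bounds are $\tilde O(\sqrt n)$, which gives simple regret $\tilde O(n^{-1/2})$.

A third shows that smoothness permits faster rates. Near a nondegenerate maximum of a function of smoothness $\nu$, tuned finite-difference and two-stage procedures reach the minimax rate $n^{-(1-1/\nu)}$ (Chen 1988, Polyak and Tsybakov 1990, Belitser et al. 2012). These procedures prescribe a local design and a bandwidth, and KG is given neither. *The question we address is how fast KG converges, and how much it loses by looking only one step ahead.*

**Contributions.** We show that, in probability, it loses only a constant factor.

1. We define a *gradient complexity* $W_n$, which depends only on the kernel and the location of the maximizer. Every policy has regret at least of order $W_n$ (Theorem 1).

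2. Our main result is that KG has regret at most of order $W_n$ (Theorem 2). No logarithmic factor is lost, and the prior need not be stationary. It suffices to maximize the KG criterion within a constant factor, in a constant fraction of the rounds.

3. We compute $W_n$ for the Matérn and squared exponential priors, which gives the rates in the abstract (Corollary 2). For the common Matérn-$5/2$ prior the rate is $n^{-3/5}$.

4. We prove polynomial separations between KG and both nonadaptive designs and policies with small cumulative regret (Propositions 1 and 2).

These are asymptotic statements in probability. We do not bound the time that KG needs to identify the highest peak, so we do not bound the unconditional mean $\mathbb E r_n$. Matérn priors with $\nu\le2$ are not covered.

### 1.1. Other literature

Gradient complexity is a modulus of continuity of the kind used in optimal recovery (Donoho 1994). Local Bayesian optimization minimizes the posterior variance of a gradient by design (Müller et al. 2021, Wu et al. 2023), whereas we show that KG comes to control this variance on its own. Takeno (2026) also studies regret guarantees for one-step lookahead methods.

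Our proof pairs a per-round inequality between squared error and gain with a bound on the total gain. This is the pattern of the information ratio of Russo and Van Roy (2016), and of the gain rate of Hamidi and Bayati (2020), where the measure of uncertainty can be chosen freely. Here the total gain is bounded by the current error itself, which yields a recursion.

### 1.2. Organization

Section 2 sets up the model. Section 3 introduces gradient complexity and proves the lower bound. Section 4 analyzes KG, and Section 5 gives explicit rates and comparisons. Supporting proofs are in Appendix A.

## 2. Problem Formulation and Notation

Let $\mathcal X=[0,1]^d$ and let $|\cdot|$ be the Euclidean norm. For $I\subseteq\{1,\dots,d\}$, we write $\nabla_I$ and $\nabla_I^2$ for the gradient and Hessian in the coordinates $I$. The norm $\|g\|_{C^2}$ is the supremum over $\mathcal X$ of $\max\{|g|,|\nabla g|,\|\nabla^2g\|_{\rm op}\}$. The letters $c,C$ denote positive deterministic constants that may change between lines.

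For nonnegative random variables, $X_n=O_P(Y_n)$ means
$$\lim_{A\to\infty}\limsup_{n\to\infty}\mathbb P(X_n>AY_n)=0 .$$
The relation holds *on an event* if it holds after intersecting with that event. We write $X_n\asymp_PY_n$ if it holds in both directions.

The objective $f$ is a Gaussian process with covariance $k$ and reproducing kernel Hilbert space $H$ on $\mathcal X$. Query $x_t$ returns $f(x_t)+\varepsilon_t$, where the $\varepsilon_t$ are i.i.d. $N(0,1)$ and independent of $f$. Any other positive noise variance reduces to this case by rescaling.

Let $\mathcal F_n$ be generated by the first $n$ observations and an independent random seed. A policy chooses $\mathcal F_n$-measurable points $x_{n+1}$ and $\hat x_n$. We write $\mathbb E_n$, $\operatorname{Var}_n$, and $\operatorname{Cov}_n$ for moments conditional on $\mathcal F_n$.

**Definition 1 (Nondegenerate maximum).** Let $g\in C^2(\mathcal X)$ have a unique maximizer $a$. Its *free set* is $I=\{i:0<a_i<1\}$. We call $g$ *nondegenerate* if $\nabla_I^2g(a)$ is negative definite and $\partial_jg(a)\ne0$ for all $j\notin I$.

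The following two assumptions are in force throughout.

**Assumption 1.** For some $\alpha\in(0,1)$, the paths of $f$ are almost surely in $C^{2,\alpha}(\mathcal X)$. Also, $\operatorname{Var}\partial_if(x)>0$ for all $i$ and $x$.

**Assumption 2.** Almost surely $f$ is nondegenerate. We denote its maximizer by $x^\star$ and its free set by $I^\star$.

Both hold for Matérn priors with $\nu>2$ and for the squared exponential prior (Appendix A.3).

**The posterior.** Fernique's theorem gives $\mathbb E\|f\|_{C^{2,\alpha}}^2<\infty$. Every $g\in H$ has the form $\mathbb E[\xi f(\cdot)]$ for a centered $\xi$ with $\mathbb E\xi^2=\|g\|_H^2$. Hence
$$\|g\|_{C^{2,\alpha}}\le C\|g\|_H .\tag{2.1}$$

Given $\mathcal F_n$, the process $f$ is Gaussian with mean $\mu_n$, covariance $k_n$, and variance $\sigma_n^2(x)=k_n(x,x)$. The kernel $k_n$ reproduces $H$ under the norm
$$\|g\|_n^2=\|g\|_H^2+\sum_{t\le n}g(x_t)^2 .$$
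Let $\Lambda$ be the value or a partial derivative at a point, and let $g_\Lambda=\operatorname{Cov}_n(\Lambda f,f(\cdot))$. Then
$$\operatorname{Var}_n(\Lambda f)=\Lambda g_\Lambda=\|g_\Lambda\|_n^2=\sup_{g\ne0}\frac{(\Lambda g)^2}{\|g\|_n^2}.\tag{2.2}$$

Put $v_{n,x}=k_n(x,\cdot)/\sqrt{1+\sigma_n^2(x)}$ and $v_n=v_{n,x_{n+1}}$. The posterior evolves by
$$\mu_{n+1}=\mu_n+Z_{n+1}v_n,\qquad k_{n+1}=k_n-v_n\otimes v_n,$$
where $Z_{n+1}$ is standard normal and independent of $\mathcal F_n$. By (2.1) and (2.2),
$$\|v_{n,x}\|_{C^2}\le C\sigma_n(x)\le C.\tag{2.3}$$

**Definition 2 (KG policy).** With $Z\sim N(0,1)$, let
$$\mathrm{KG}_n(x)=\mathbb E_Z\big[\max(\mu_n+Zv_{n,x})\big]-\max\mu_n,\qquad G_n=\sup_x\mathrm{KG}_n(x).$$
A *KG policy* recommends a maximizer $\hat x_n$ of $\mu_n$. In addition, for some fixed $\rho\in(0,1]$ and integers $q\ge1$ and $n_{\rm init}$, it satisfies $\mathrm{KG}_n(x_{n+1})\ge\rho G_n$ whenever $n\ge n_{\rm init}$ is a multiple of $q$.

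The usual policy has $\rho=q=1$. The geometric consequences of nondegeneracy are collected in the next lemma, which is proved in Appendix A.1.

**Lemma 1.** *Let $\bar f$ be nondegenerate, with maximizer $a$ and free set $I$.*

*(a) There is $K<\infty$ such that $|x-a|^2+|\nabla_I\bar f(x)|^2\le K(\bar f(a)-\bar f(x))$ for all $x\in\mathcal X$.*

*(b) There are $\delta>0$ and a compact convex set*
$$B\subseteq\{x:\ 0<x_i<1\text{ for }i\in I,\ \ x_j=a_j\text{ for }j\notin I\}$$
*such that every $\phi$ with $\|\phi-\bar f\|_{C^2}\le3\delta$ has a unique maximizer $x_\phi$, which lies in $B$. Uniformly over such $\phi$ and over $z\in B$,*
$$\max\phi-\phi(z)\ \asymp\ |z-x_\phi|^2\ \asymp\ |\nabla_I\phi(z)|^2.\tag{2.4}$$

## 3. Gradient Complexity

By (2.4), the regret of a point near the maximizer is comparable to its squared gradient. We now measure how well $N$ queries can determine a gradient.

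**Definition 3 (Gradient complexity).** For $N\ge1$, let
$$w_{i,N}(x)=\sup_{g\in H\setminus\{0\}}\frac{(\partial_ig(x))^2}{\|g\|_H^2+N\|g\|_\infty^2},\qquad W_N=\sum_{i\in I^\star}w_{i,N}(x^\star).$$

The following two examples are computed in Appendix A.4.

**Example 1 (Matérn prior).** Let $k$ have spectral density proportional to $(\kappa^2+|\xi|^2)^{-\nu-d/2}$, with $\kappa>0$ and $\nu>2$. Then $w_{i,N}(x)\asymp N^{-(1-1/\nu)}$, uniformly in $x$.

**Example 2 (Squared exponential prior).** Let $k(x,y)=\exp(-|x-y|^2/2\ell^2)$. Then $w_{i,N}(x)\asymp N^{-1}(\log N/\log\log N)^2$ as $N\to\infty$, uniformly over $x$ with $x_i$ in a compact subset of $(0,1)$.

**Lemma 2.** *Let $\beta=\alpha/(2+\alpha)$. For all $x,x'\in\mathcal X$ and $1\le N\le N'$,*
$$\frac cN\le w_{i,N}(x)\le\frac{N'}N\,w_{i,N'}(x),\tag{3.1}$$
$$w_{i,N}(x)\le2w_{i,N}(x')+CN^{-\beta}|x-x'|^2.\tag{3.2}$$

*Proof.* The second inequality in (3.1) follows by comparing denominators. Together with (2.1), it gives $Nw_{i,N}(x)\ge w_{i,1}(x)\ge c\operatorname{Var}\partial_if(x)$. This variance is continuous and positive on $\mathcal X$, which proves the first inequality.

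If $\|g\|_H^2+N\|g\|_\infty^2\le1$, interpolation between Hölder norms gives
$$\|g\|_{C^2}\le C\|g\|_\infty^{\beta}\|g\|_{C^{2,\alpha}}^{1-\beta}\le CN^{-\beta/2}.$$
Thus $\sqrt{w_{i,N}}$ is a supremum of $CN^{-\beta/2}$-Lipschitz functions, and (3.2) follows. ∎

**Theorem 1 (Lower bound).** *Every policy satisfies $W_n=O_P(r_n)$. This remains true if a different policy is used for each budget $n$.*

*Proof.* Let $u_i=\operatorname{Var}_n\partial_if(\hat x_n)$. Since $\|g\|_n^2\le\|g\|_H^2+n\|g\|_\infty^2$, (2.2) gives $u_i\ge w_{i,n}(\hat x_n)$.

Given $\mathcal F_n$, the derivative $\partial_if(\hat x_n)$ is Gaussian, with density at most $(2\pi u_i)^{-1/2}$. Therefore
$$\mathbb P\big(u_i>A(\partial_if(\hat x_n))^2\big)\le A^{-1/2}.$$
Apply Lemma 1(a) to $f$. The resulting $K$ is finite and depends only on $f$. For $i\in I^\star$ we have $(\partial_if(\hat x_n))^2\le Kr_n$, and so
$$\operatorname{Var}_n\partial_if(\hat x_n)=O_P(r_n)\quad\text{on }\{i\in I^\star\}.\tag{3.3}$$
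Finally, (3.2) gives $w_{i,n}(x^\star)\le2u_i+C|\hat x_n-x^\star|^2\le2u_i+CKr_n$. Sum over $i\in I^\star$. None of these estimates depends on the policy. ∎

## 4. Regret of the Knowledge Gradient

We now state the main result and its consequence for the comparison of policies.

**Theorem 2 (Regret of KG).** *Every KG policy satisfies*
$$\sup_{m\ge n}r_m=O_P(W_n).$$

**Corollary 1 (Optimality of KG).** *Every KG policy has $r_n\asymp_PW_n$. If any other policy, possibly depending on $n$, is run on the same $f$ and has regret $r_n'$, then $r_n=O_P(r_n')$.*

The corollary is immediate from Theorems 1 and 2.

**Remark 1.** With $q=2$, alternate rounds can be given to any other algorithm. A maximizer of $\mu_n$ minimizes the posterior expected regret. The combined policy therefore inherits that algorithm's bounds on expected simple regret at budget $\lfloor n/2\rfloor$, and it still satisfies Theorem 2.

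The natural potential for KG is $\mathbb E_n\max f-\max\mu_n$. It includes the chance that a distant region hides a higher peak, for which consistency provides no rate. We use a local potential instead, and we truncate the KG criterion accordingly. The truncation turns out to matter in very few rounds.

### 4.1. Localization

**Lemma 3.** *For any sequence of queries and any $\epsilon\in(0,1]$, at most $C\epsilon^{-d-2}$ indices $n$ satisfy $\sigma_n(x_{n+1})>\epsilon$.*

*Proof.* By (2.1), there is a constant $L$ such that every $g$ with $\|g\|_n\le1$ is $L$-Lipschitz. Partition $\mathcal X$ into $O(\epsilon^{-d})$ cells of diameter at most $\epsilon/2L$.

Suppose the cell of $x$ contains at least $4/\epsilon^2$ of the first $n$ queries. Then $|g|\le\epsilon/2$ at one of them, so $|g(x)|\le\epsilon$. By (2.2), $\sigma_n(x)\le\epsilon$. Each cell thus accounts for at most $\lceil4/\epsilon^2\rceil$ indices. ∎

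**Lemma 4.** *Under a KG policy, $\|\mu_n-f\|_{C^2}\to0$ almost surely.*

This follows from the argument of Bect et al. (2019). Appendix A.2 gives a proof that covers Definition 2.

Fix a deterministic nondegenerate function $\bar f$, with $I$, $\delta$, and $B$ as in Lemma 1. Fix also an integer $n_0\ge n_{\rm init}$, and define
$$\tau=\inf\{n\ge n_0:\|\mu_n-\bar f\|_{C^2}>\delta\},\qquad\mathcal E=\{\tau=\infty\}.$$

Since $C^2(\mathcal X)$ is separable, the nondegenerate functions are covered by countably many open balls, each with a nondegenerate center $\bar f$ and the corresponding radius $\delta$. By Assumption 2 and Lemma 4, $\mu_n$ almost surely stays in one of these balls eventually. Hence countably many events $\mathcal E$ cover the probability space up to a null set, and finitely many cover all but an arbitrarily small probability. It is therefore enough to prove Theorem 2 on a single $\mathcal E$.

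On $\mathcal E$ we have $\|f-\bar f\|_{C^2}\le\delta$, so $x^\star\in B$ and $I^\star=I$. If $I$ is empty, then $B$ is a single point and $r_n=0$ for all $n\ge n_0$. We assume from now on that $I$ is nonempty, and write $w_N=\sum_{i\in I}w_{i,N}$. Constants may depend on the prior, $\bar f$, $\rho$, and $q$.

For $n\ge n_0$, define the potential
$$\Psi_n=\mathbf 1\{n<\tau\}\min_{z\in B}\mathbb E_n|\nabla_If(z)|^2,$$
and let $z_n$ be an $\mathcal F_n$-measurable minimizer. A minimum of nonnegative martingales is a nonnegative supermartingale, and the indicator is nonincreasing. Hence $\Psi_n$ is a supermartingale.

When $n<\tau$, we have $\hat x_n\in B$ and $\nabla_I\mu_n(\hat x_n)=0$. Therefore
$$\Psi_n\le\sum_{i\in I}\operatorname{Var}_n\partial_if(\hat x_n)\le C.\tag{4.1}$$

The potential controls all later movement of the recommendation. For $s\ge n_0$, put
$$M_s=\mathbf 1\{s<\tau\}\sup_{n\ge s}|\nabla_I\mu_n(z_s)|^2 .$$
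Doob's inequality gives
$$\mathbb E_sM_s\le4\Psi_s.\tag{4.2}$$
By (2.4), $|\hat x_n-z_s|^2\le CM_s$ for $s\le n<\tau$. On $\mathcal E$, Lemma 4 gives $|\nabla_If(z_s)|^2\le M_s$, so $|x^\star-z_s|^2\le CM_s$ as well. The triangle inequality and (2.4) now yield
$$|\hat x_n-\hat x_s|^2\le CM_s\quad\text{for }s\le n<\tau,\tag{4.3}$$
$$\sup_{n\ge s}\big(r_n+|\hat x_n-x^\star|^2\big)\le CM_s\quad\text{on }\mathcal E.\tag{4.4}$$

### 4.2. The gain of one query

For $t\in\mathbb R$, let
$$D_{n,x}(t)=\max(\mu_n+tv_{n,x})-\mu_n(\hat x_n)-tv_{n,x}(\hat x_n).$$
Then $0\le D_{n,x}(t)\le2|t|\,\|v_{n,x}\|_\infty$ and $\mathrm{KG}_n(x)=\mathbb E_ZD_{n,x}(Z)$. The next lemma shows that some query has a large gain whenever the potential is well above the gradient complexity.

**Lemma 5.** *For $n_0\le n<\tau$ and every $N\ge1$,*
$$\Psi_n\le w_N(\hat x_n)+C\sqrt{N\,w_N(\hat x_n)\,G_n}.$$

*Proof.* By (2.3), there is a constant $t_0>0$ such that $\phi=\mu_n+tv_{n,x}$ is within $3\delta$ of $\bar f$ for all $x$ and all $|t|\le t_0$. For such $t$, (2.4) gives
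$$D_{n,x}(t)=\max\phi-\phi(\hat x_n)\ge c|\nabla_I\phi(\hat x_n)|^2=ct^2|\nabla_Iv_{n,x}(\hat x_n)|^2 .$$
Integrating over $|Z|\le t_0$ shows that $G_n\ge c|\nabla_Iv_{n,x}(\hat x_n)|^2$ for every $x$.

Fix $i\in I$. Let $u=\operatorname{Var}_n\partial_if(\hat x_n)$ and $g=\operatorname{Cov}_n(\partial_if(\hat x_n),f(\cdot))$. By the symmetry of $k_n$,
$$g(x)=\sqrt{1+\sigma_n^2(x)}\;\partial_iv_{n,x}(\hat x_n),$$
so $\|g\|_\infty^2\le CG_n$. By (2.2), $\partial_ig(\hat x_n)=u$ and $\|g\|_H^2\le u$. Using this $g$ in Definition 3 gives
$$u^2\le w_{i,N}(\hat x_n)\,(u+CNG_n).$$
Hence $u\le w_{i,N}(\hat x_n)+C\sqrt{Nw_{i,N}(\hat x_n)G_n}$. Sum over $i\in I$ and apply (4.1). ∎

### 4.3. The total gain

Define the event of a small update and the *truncated gain* by
$$S_n=\{|Z_{n+1}|\,\|v_n\|_{C^2}\le2\delta\},\qquad\Gamma_n=\mathbb E_n\big[D_{n,x_{n+1}}(Z_{n+1})\mathbf 1_{S_n}\big]\ge0 .$$
Since $\mathbb E[|Z|\mathbf 1\{|Z|>u\}]\le e^{-u^2/2}$, the upper bound on $D_{n,x}$ and (2.3) give
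$$\mathrm{KG}_n(x_{n+1})\le\Gamma_n+C\exp\big(-c/\sigma_n^2(x_{n+1})\big).\tag{4.5}$$

**Lemma 6.** *For every $s\ge n_0$,*
$$\mathbb E_s\sum_{n\ge s}\Gamma_n\mathbf 1\{n<\tau\}\le C\Psi_s .$$

*Proof.* We may work on $\{s<\tau\}$. For $n\ge s$, let $Y_n=\max\mu_n-\mu_n(z_s)\ge0$. Then
$$Y_{n+1}-Y_n=D_{n,x_{n+1}}(Z_{n+1})+Z_{n+1}\big(v_n(\hat x_n)-v_n(z_s)\big).$$
The event $S_n$ is symmetric in $Z_{n+1}$, so $\mathbb E_n[(Y_{n+1}-Y_n)\mathbf 1_{S_n}]=\Gamma_n$.

If $n+1<\tau$, then $S_n$ holds, because $\mu_n$ and $\mu_{n+1}$ are both within $\delta$ of $\bar f$. If $n+1=\tau$ and $S_n$ holds, then $\mu_\tau$ is within $3\delta$ of $\bar f$. For every integer $T>s$, it follows that
$$\sum_{n=s}^{T-1}\mathbf 1\{n<\tau\}\mathbf 1_{S_n}(Y_{n+1}-Y_n)=Y_e-Y_s$$
for some index $e\in\{T,\tau-1,\tau\}$ with $e\ge s$ and $\|\mu_e-\bar f\|_{C^2}\le3\delta$. By (2.4), the right side is at most $C|\nabla_I\mu_e(z_s)|^2\le CM_s$. Take conditional expectations, apply (4.2), and let $T\to\infty$. ∎

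### 4.4. Progress over a block of rounds

Lemmas 5 and 6 bound the gain from below and from above in terms of the same potential. We now combine them.

**Lemma 7.** *For all integers $s\ge n_0$ and $N\ge1$,*
$$\mathbb E_s\Psi_{s+N}\le C\,\mathbf 1\{s<\tau\}\big(w_N(\hat x_s)+N^{-\beta}\Psi_s\big).$$

*Proof.* Work on $\{s<\tau\}$, since both sides vanish otherwise. Put
$$\bar w=w_N(\hat x_s)+N^{-\beta}\Psi_s,\qquad\psi_m=\mathbb E_s\Psi_{s+m}.$$
By (3.1), $N\bar w\ge c$. By (3.2), (4.3), and (4.2), every bounded stopping time $T\ge s$ satisfies
$$\mathbb E_s\big[\mathbf 1\{T<\tau\}w_N(\hat x_T)\big]\le C\bar w.\tag{4.6}$$

Fix $m$. Call $n\in[s+m,s+2m)$ *ordinary* if $n$ is a multiple of $q$ and $\sigma_n(x_{n+1})\le m^{-1/(2d+4)}$. This property is $\mathcal F_n$-measurable. By Lemma 3, there are always at least $m/q-1-C\sqrt m$ ordinary times. By Definition 2 and (4.5), each of them satisfies
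$$\rho G_n\le\Gamma_n+C\exp(-cm^{1/(d+2)}).$$
We can therefore choose a constant $m_0$, a power of two, with the following property. For $m\ge m_0$ there are at least $l=\lceil m/2q\rceil$ ordinary times, and each satisfies $G_n\le C(\Gamma_n+m^{-2})$.

Let $T_1<\dots<T_l$ be the first $l$ ordinary times. They are stopping times smaller than $s+2m$. Optional stopping, Lemma 5, the Cauchy–Schwarz inequality, and (4.6) give
$$\psi_{2m}\le\mathbb E_s\Psi_{T_j}\le C\bar w+C\sqrt{N\bar w\,\big(\mathbb E_s[\Gamma_{T_j}\mathbf 1\{T_j<\tau\}]+m^{-2}\big)}$$
for each $j$. Lemma 6, applied at time $s+m$, shows that
$$\sum_{j=1}^l\mathbb E_s[\Gamma_{T_j}\mathbf 1\{T_j<\tau\}]\le C\psi_m .$$
Taking the smallest term of this sum, we obtain
$$\psi_{2m}\le C\bar w+C\sqrt{N\bar w\,(\psi_m/m+m^{-2})}.$$

Set $b_m=m\psi_m/(N\bar w)$. For $m_0\le m\le N/2$, the last inequality becomes
$$b_{2m}\le C+C\sqrt{b_m+1/(N\bar w)}\le C+\tfrac12b_m .$$
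By (4.1) and $N\bar w\ge c$, we also have $b_{m_0}\le C$. Induction gives $b_m\le C$ for every power of two $m\in[m_0,N]$. For the largest such $m$, we get $\psi_N\le\psi_m\le CN\bar w/m\le C\bar w$.

If $N<m_0$, the claim follows directly from (4.1) and $\bar w\ge c/m_0$. ∎

*Proof of Theorem 2.* Let $J=\lceil1/\beta\rceil$. For large $n$, put $N=\lfloor(n-n_0)/J\rfloor$ and $s_j=n_0+jN$. Fix $A\ge1$. By the conditional Markov inequality and (4.2), outside an event of probability at most $(2J+1)/A$,
$$\Psi_{s_{j+1}}\le A\,\mathbb E_{s_j}\Psi_{s_{j+1}}\quad(0\le j<J),\qquad M_{s_j}\le4A\Psi_{s_j}\quad(0\le j\le J).$$

Suppose that these inequalities and $\mathcal E$ hold. By (3.2) and (4.4),
$$w_N(\hat x_{s_j})\le2W_N+CAN^{-\beta}\Psi_{s_j}.$$
Lemma 7 then gives $\Psi_{s_{j+1}}\le CA^2(W_N+N^{-\beta}\Psi_{s_j})$. Iterate this $J$ times, starting from $\Psi_{s_0}\le C$. With $C_A$ denoting constants that depend on $A$ but not on $n$,
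$$\Psi_{s_J}\le C_A(W_N+N^{-1})\le C_AW_N\le C_AW_n .$$
The last two steps use (3.1). Since $s_J\le n$, (4.4) gives $\sup_{m\ge n}r_m\le CM_{s_J}\le C_AW_n$.

As $A$ is arbitrary, the theorem holds on $\mathcal E$. By Section 4.1, this completes the proof. ∎

## 5. Explicit Rates and Two Separations

In this section the prior is that of Example 1 or Example 2. We write $a_n=n^{-(1-1/\nu)}$ in the first case and $a_n=n^{-1}(\log n/\log\log n)^2$ in the second.

**Corollary 2.** *Under a KG policy, $r_n\asymp_Pa_n$ on the event that $x^\star$ is not a vertex of $\mathcal X$. On the complementary event, $r_n=0$ eventually, almost surely. Moreover, for every $\epsilon>0$, almost surely $r_n=O(a_n\log^{1+\epsilon}n)$.*

*Proof.* The first claim follows from Corollary 1 and the two examples. The second was shown in Section 4.1.

For the third, fix $\mathcal E$ with $I$ nonempty. Since $w_N\le Ca_N$ on $B$ for large $N$, Lemma 7 gives
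$$\mathbb E\Psi_{s+N}\le C(a_N+N^{-\beta}\mathbb E\Psi_s).$$
Iterating $J$ times and using (4.2) and (4.4), we obtain $\mathbb E[\mathbf 1_{\mathcal E}\sup_{m\ge n}r_m]\le Ca_n$ for large $n$. Apply Markov's inequality and the Borel–Cantelli lemma along $n=2^j$, and take the countable union over $\mathcal E$. ∎

### 5.1. Policies with small cumulative regret

Let $R_n=\sum_{t\le n}(\max f-f(x_t))$. The tension between cumulative and simple regret is known for finitely many arms (Bubeck et al. 2011) and for quadratic objectives (Shamir 2013). For our priors it takes the following form.

**Proposition 1.** *Every policy satisfies $(\sqrt n+R_n)^{-1}=O_P(r_n)$ on the event that $x^\star$ is not a vertex.*

*Proof.* Fix $i$. Let $g$ be the prior covariance $\operatorname{Cov}(\partial_if(x),f(\cdot))$, evaluated at $x=\hat x_n$. By stationarity, $g(\hat x_n)=0$, and $\partial_ig(\hat x_n)=\|g\|_H^2$ is a positive constant. By (2.1), $|g(y)|\le C|y-\hat x_n|$. Now (2.2) and Lemma 1(a) give
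$$\operatorname{Var}_n\partial_if(\hat x_n)\ge\frac c{1+\sum_{t\le n}|x_t-\hat x_n|^2}\ge\frac c{1+2KR_n+2Knr_n}.$$
When $r_n\le n^{-1/2}$, the claim follows from (3.3). When $r_n>n^{-1/2}$, it is immediate. ∎

Thus cumulative regret $\tilde O(\sqrt n)$ forces simple regret $\tilde\Omega(n^{-1/2})$, however the recommendation is chosen. This applies, for instance, to GP-UCB under the conditions of Iwazaki (2025). The rate $a_n$ is polynomially smaller.

### 5.2. Nonadaptive designs

**Proposition 2.** *Consider the Matérn prior, and suppose that for each $n$ the queries $x_1,\dots,x_n$ are deterministic. Then every recommendation satisfies*
$$n^{-(2\nu-2)/(2\nu+d)}=O_P(r_n)\quad\text{on }\{x^\star\in(0,1)^d\}.$$

*Proof.* Let $h=n^{-1/(2\nu+d)}$, and let $Q$ count the queries within distance $2h$ of $x^\star$.

Extend $f$ to a stationary field on $\mathbb R^d$ and fix $\eta>0$. The points that strictly maximize $f$ over their own $\eta$-ball form a stationary, $\eta$-separated point process. Its intensity measure is therefore a finite multiple of Lebesgue measure. It contains $x^\star$ whenever $\operatorname{dist}(x^\star,\partial\mathcal X)>\eta$, so
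$$\mathbb E\big[Q\,\mathbf 1\{\operatorname{dist}(x^\star,\partial\mathcal X)>\eta\}\big]\le C_\eta nh^d=C_\eta h^{-2\nu}.$$
Hence $Q=O_P(h^{-2\nu})$ on the event that $x^\star$ is interior.

If $|\hat x_n-x^\star|>h$, then $r_n\ge h^2/K\ge h^{2\nu-2}/K$. Otherwise, insert into (2.2) the bump function (A.1) of radius $h$ centered at $\hat x_n$. This gives
$$\operatorname{Var}_n\partial_1f(\hat x_n)\ge\frac{ch^{-2}}{h^{-2\nu}+Q},$$
and (3.3) yields $h^{2\nu-2}=O_P(r_n)$. ∎

The exponent of KG is $(2\nu-2)/2\nu$, which is larger in every dimension. This establishes, for KG and these priors, the advantage over non-sequential designs that Bect et al. (2019) asked for.

## Appendix A. Additional Proofs

### A.1. Proof of Lemma 1

Let $U=\{x\in\mathcal X:\|x-a\|_\infty\le\eta\}$, let $B=\{x\in U:x_j=a_j\text{ for }j\notin I\}$, and let $\pi$ be the projection of $U$ onto $B$. For sufficiently small $\eta,c>0$, the following hold on $U$:

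- the coordinates in $I$ lie in $(0,1)$;
- all eigenvalues of $\nabla_I^2\bar f$ are at most $-2c$;
- the inward derivative of $\bar f$ along each coordinate $j\notin I$ is at most $-2c$.

Outside $U$ we have $\bar f\le\bar f(a)-\gamma$ for some $\gamma>0$. Choose $\delta$ with $3\delta<\min\{c,\gamma/2\}$.

Any $\phi$ within $3\delta$ of $\bar f$ has all its maximizers in $U$, and it satisfies the two derivative bounds with $c$ in place of $2c$. In particular, $\phi(x)\le\phi(\pi x)-c|x-\pi x|$ on $U$, so the maximizers lie in $B$. On $B$, the function $\phi$ is strongly concave with bounded Hessian, and $\nabla_I\phi$ vanishes at a maximizer. This proves uniqueness and (2.4).

For (a), take $\phi=\bar f$. On $U$,
$$\bar f(a)-\bar f(x)\ge c|x-\pi x|+\tfrac c2|\pi x-a|^2 .$$
Outside $U$ the left side is at least $\gamma$. Finally, $|\nabla_I\bar f(x)|\le\|\bar f\|_{C^2}|x-a|$. ∎

### A.2. Proof of Lemma 4

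Martingale convergence in the separable space $C^2(\mathcal X)$ gives $\mu_n=\mathbb E_nf\to\mu_\infty$ almost surely. The kernels $k_n=k-\sum_{j<n}v_j\otimes v_j$ converge pointwise to some $k_\infty$, because $\sum_jv_j(x)^2\le k(x,x)$. They are uniformly Lipschitz by (2.1) and (2.2), so the convergence is uniform.

We have
$$\sum_n\mathbb E\,\mathrm{KG}_n(x_{n+1})\le\mathbb E\max f-\max\mu_0<\infty .$$
Hence $G_n\to0$ almost surely along the multiples of $q$.

Fix $x$, let $v=\lim_nv_{n,x}$, and let $a$ maximize $\mu_\infty$. The function
$$t\mapsto\max(\mu_\infty+tv)-\mu_\infty(a)-tv(a)$$
is continuous and nonnegative, and its Gaussian mean is $\lim_n\mathrm{KG}_n(x)=0$. It therefore vanishes identically. Letting $t\to\pm\infty$ shows that $v$ is constant.

Thus $k_\infty(x,\cdot)$ is constant for each $x$, and by symmetry $k_\infty$ is constant. Lemma 3 gives $\sigma_n(x_{n+1})\to0$, so the constant is zero. By bounded convergence, $\mathbb E(f(x)-\mu_n(x))^2=\mathbb E\sigma_n^2(x)\to0$ for every $x$. Continuity now gives $\mu_\infty=f$ almost surely. ∎

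### A.3. The assumptions for Examples 1 and 2

Both spectral measures have a finite moment of some order greater than four. Kolmogorov's criterion therefore gives $C^{2,\alpha}$ paths for some $\alpha>0$. The gradient $\nabla f(x)$ has a nonsingular Gaussian law that does not depend on $x$. This verifies Assumption 1.

A continuous Gaussian process on a compact metric space, with $\operatorname{Var}(f(x)-f(y))>0$ for $x\ne y$, almost surely has a unique maximizer (Kim and Pollard 1990, Lemma 2.6).

We also use Propositions 6.5 and 6.11 of Azaïs and Wschebor (2009). Consider a $C^1$ random field on a compact subset of $\mathbb R^p$ whose marginal densities are uniformly bounded. If it takes values in $\mathbb R^p$, then almost surely its Jacobian is nonsingular at every zero. If it takes values in $\mathbb R^{p+1}$, then almost surely it has no zero.

On each face of $\mathcal X$ with free coordinates $I$, apply the first statement to $\nabla_If$ and the second to $(\nabla_If,\partial_jf)$ for each $j\notin I$. At the vertices, all partial derivatives are almost surely nonzero. This verifies Assumption 2. ∎

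### A.4. Gradient complexity in Examples 1 and 2

**Matérn prior.** Choose an integer $p>\nu$ and weights $\lambda_0,\dots,\lambda_p$ such that $\sum_j\lambda_jP(j)=P'(0)$ for all polynomials $P$ of degree at most $p$. Then $E(u)=\mathrm iu-\sum_j\lambda_je^{\mathrm iju}$ satisfies $|E(u)|\le C\min\{|u|^{p+1},|u|\}$.

By reflection, assume that $x_i\le1/2$. For $0<h\le1/2p$, consider the functional
$$g\mapsto\partial_ig(x)-h^{-1}\sum_j\lambda_jg(x+jhe_i).$$
The marginal spectral density in coordinate $i$ is at most $C|\xi|^{-2\nu-1}$. The squared norm of the functional on $H$ is therefore at most
$$Ch^{-2}\int_{\mathbb R}|E(h\xi)|^2|\xi|^{-2\nu-1}\,d\xi\le Ch^{2\nu-2}.$$
Hence $|\partial_ig(x)|\le C(h^{\nu-1}\|g\|_H+h^{-1}\|g\|_\infty)$. Taking $h=N^{-1/(2\nu)}$ proves the upper bound.

For the lower bound, let $\chi$ be smooth and supported in the unit ball, with $\partial_i\chi(0)=1$. The space $H$ is the restriction of the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$, with an equivalent norm. For $h\le1$, scaling gives
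$$g=\chi\big((\cdot-x)/h\big):\qquad\partial_ig(x)=h^{-1},\quad\|g\|_\infty\le C,\quad\|g\|_H^2\le Ch^{-2\nu}.\tag{A.1}$$
Take $h=N^{-1/(2\nu)}$ again.

**Squared exponential prior.** Restricting $g$ to the line through $x$ in direction $e_i$ increases neither its Hilbert norm nor its supremum norm. Conversely, multiplying a function of $y_i$ by $\prod_{j\ne i}e^{-(y_j-x_j)^2/2\ell^2}$ preserves both norms. We may therefore take $d=1$.

Put $u=(y-x)/\ell$. Its range contains $[-a,a]$ and is contained in $[-b,b]$, for constants $a>0$ and $b\ge1$. The expansion
$$e^{-(u-u')^2/2}=e^{-u^2/2}e^{-u'^2/2}\sum_{j\ge0}\frac{(uu')^j}{j!}$$
shows that $H$ consists of the functions $g=e^{-u^2/2}P(u)$ with $P=\sum_jc_ju^j$ and $\|g\|_H^2=\sum_jj!\,c_j^2<\infty$. Also, $g'(x)=P'(0)/\ell$. Write $p_N=\log N/\log\log N$, and let $N$ be large.

Suppose that $\|g\|_H\le1$ and $\|g\|_\infty\le N^{-1/2}$. Truncate $P$ at degree $p=\lceil2p_N\rceil$. On $[-a,a]$, the truncation error is at most $\sum_{j>p}a^j/\sqrt{j!}\le N^{-1/2}$, so the truncated polynomial is bounded there by $CN^{-1/2}$. Bernstein's inequality for polynomials gives $|P'(0)|\le(p/a)\,CN^{-1/2}$, which proves the upper bound.

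For the lower bound, take $P(u)=T_p(u/b)$, where $T_p$ is the Chebyshev polynomial and $p$ is the largest odd integer not exceeding $p_N/2$. Then $\|g\|_\infty\le1$ and $|P'(0)|=p/b$. The absolute values of the coefficients of $T_p$ sum to at most $3^p$, so $\|g\|_H^2\le9^pp!\le N$. Hence $w_{i,N}(x)\ge cp_N^2/N$. ∎
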